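# Minimum-Size Abductive Explanations of Decision Trees on Random Instances: A Logarithmic Ratio, Optimal under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-size abductive explanation for a prediction of a decision tree is NP-hard to compute. On the evidence of averages over test instances, Bounia (UAI 2025) conjectured that it can be approximated within a factor $O(\log n)$, where $n$ is the number of features. We determine what is achievable for uniformly random instances. For every tree $T$ and every $a>0$, an elementary algorithm runs in time $O(|T|^{a+1})$ and has expected ratio at most $1+(\log n)/a$. Our main result is that, under the randomized Exponential Time Hypothesis (ETH), this ratio is optimal up to an absolute constant for every integer $a\ge1$. For complete trees of depth $d$, we show under ETH that ratio $r$ takes time $|T|^{\Theta((\log d)/r)}$, for $r$ between $1$ and a constant multiple of $\log d$. The polynomial-time threshold for these trees is therefore of order $\log\log|T|$. Under non-uniform ETH, the ratio $\log n$ remains optimal when $\log n=(\log|T|)^{\theta+o(1)}$, for every rational $\theta\in(0,1)$.

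## 1 INTRODUCTION

An abductive explanation of a prediction is a set of features whose values suffice to force that prediction. A decision tree supplies one for free: the features tested on the path that the instance follows. This path may be much longer than necessary [10, 1], and finding a shortest explanation is NP-hard [2]. It is therefore natural to ask how much an efficient algorithm can improve on the path.

Bounia [5] studies this question through submodular optimization, with particular attention to explanations contained in the path. The guarantee obtained there depends on model counts that vary with the instance. Its average over test instances behaves like a multiple of $\log n$, which leads to the conjecture that an $O(\log n)$ ratio is attainable.

Explanations of a tree $T$ are the hitting sets of at most $|T|$ sets [10], so the classical greedy algorithm has ratio $1+\ln|T|$ [11]. This does not settle the conjecture, because $|T|$ can be exponential in $n$. In fact, Nelson's hardness result for set cover [16] points to a negative answer in the worst case (see Remark 1). Worst-case reductions, however, use one special instance with a very long path. They say nothing about average instances or balanced trees.

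**Contributions and Main Motivation.** We show that $\log n$ is the correct order on uniformly random instances, and we determine how extra running time improves the ratio.

First, a bounded search that falls back on the path has expected ratio at most $1+(\log n)/a$ in time $O(|T|^{a+1})$, on every tree (Theorem 1). This proves an average-case form of the conjecture, for an algorithm different from that of [5]. The argument is elementary.

Second, this algorithm is optimal up to constants (Theorem 2 and Corollary 1). Consider complete trees of depth $d$, and let $1\le r\le c\log d$ for a suitable constant $c$. Suppose that the instance has an explanation of size $d/(2r)$. Under ETH, finding even one with fewer than $d-d^{0.9}$ features takes time $|T|^{\Omega((\log d)/r)}$. Thus shortening the path noticeably costs, up to a constant in the exponent, as much as finding the optimum. Under randomized ETH, the lower bound on the ratio also holds for uniformly random instances.

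Third, under non-uniform ETH, the ratio $\log n$ stays optimal for trees with far more features, namely $\log n=(\log|T|)^{\theta+o(1)}$ with $\theta\in(0,1)$ rational (Theorem 3).

These lower bounds need hitting set instances with two properties at once: a logarithmic gap, and a time lower bound $n^{\Omega(k)}$, where $k$ is the optimum. Lokshtanov, Marx and Saurabh [15] obtain such a time bound for large $k$, without a gap. Karthik, Laekhanukit and Manurangsi [12] and Lin [13] obtain gaps that vanish as $k$ grows. Lin and Zheng [14] recently reached a nearly logarithmic gap in the fixed-parameter setting. For complete trees, however, the problem is polynomial whenever $k=O(d/\log d)$. Starting from a quasi-linear PCP [6] does not suffice either, since its polylogarithmic overhead exceeds the factor $\log d$ at stake.

Our reduction loses only a constant factor. It borrows three ideas. Encoding a witness so that a small set contains few codewords goes back to Umans [19]. Soundness against lists of values appears in the work of Barto and Kozik [3]. Resolving lists with a little advice and then correcting along lines comes from list decoding [18, 7, 8].

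## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. For a family $\mathcal H$ of subsets of a ground set $U$, let $\tau(\mathcal H)$ be the least size of a set that meets every member of $\mathcal H$. It is infinite if $\emptyset\in\mathcal H$.

### 2.1 DECISION TREES AND ABDUCTIVE EXPLANATIONS

A decision tree $T$ tests Boolean features from $[n]$, each at most once per path, and has leaves labeled 0 or 1. Its number of nodes is $|T|$ and its depth is $d\le n$. It is *complete* if all its leaves have depth $d$. For an instance $\boldsymbol x\in\{0,1\}^n$, let $p(\boldsymbol x)$ be the number of tests on its path.

**Definition 1.** A set $S\subseteq[n]$ is an *abductive explanation* for $\boldsymbol x$ if $T(\boldsymbol y)=T(\boldsymbol x)$ for every $\boldsymbol y$ that agrees with $\boldsymbol x$ on $S$. The least size of such a set is $\mathrm{opt}(\boldsymbol x)$.

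For each leaf whose label differs from $T(\boldsymbol x)$, its *conflict set* consists of the features on which the path to that leaf disagrees with $\boldsymbol x$.

**Proposition 1** ([10]). *A set is an abductive explanation if and only if it meets every conflict set.*

Indeed, fixing $S$ leaves a leaf reachable exactly when $S$ misses its conflict set. Conflict sets have at most $d$ elements, and one traversal of $T$ finds a missed conflict set if there is one.

### 2.2 COMPLEXITY ASSUMPTIONS

A 3-CNF formula has *size $N$* if it has at most $N$ variables and $N$ clauses. By sparsification, ETH is equivalent to the following statement [9]: for some $\delta>0$, satisfiability of formulas of size $N$ cannot be decided in time $O(2^{\delta N})$. *Randomized ETH* makes this statement for bounded-error algorithms, and *non-uniform ETH* makes it for circuit size.

Only Theorem 3 uses the following result.

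**Fact 1** (Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth [4]). *For every $\varepsilon>0$, satisfiability of circuits of size $N$ has a non-uniform, polynomial-size, non-adaptive PCP verifier with proof length $O_\varepsilon(N)$ and $N^\varepsilon$ queries. It has perfect completeness and constant soundness.*

## 3 PROBLEM FORMULATION

**Main idea.** A random instance has a path of length about $\log|T|$ at most. Polynomial time suffices to search all explanations of size about $\log|T|/\log n$. These two sizes differ by a factor $\log n$, and the question is whether any algorithm can narrow the interval between them.

**Problem 1.** *Given a tree $T$ and an instance $\boldsymbol x$, find an abductive explanation $S$ with a small* ratio *$|S|/\mathrm{opt}(\boldsymbol x)$, where $0/0=1$.*

The tree is always arbitrary within the stated class. Expectations and probabilities are over the instance and the coins of the algorithm, and the instance is uniform unless we say otherwise. Our lower bounds also exclude algorithms that meet their guarantee only on sufficiently large trees.

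The upper bound covers more distributions. For $0<\gamma\le1/2$, call a distribution *$\gamma$-smooth* if each feature takes each value with probability at least $\gamma$, conditionally on any values of the other features. Let $H_2$ be the binary entropy function. The uniform distribution has $\gamma=1/2$ and $H_2(\gamma)=1$.

## 4 APPROXIMATION ALGORITHM

Algorithm 1 combines the path with the standard bounded search for hitting sets. See [17] for the parameterized complexity of exact explanations.

**Algorithm 1: Bounded Search with Path Fallback**

*Input:* a tree $T$ of depth $d\ge2$, an instance $\boldsymbol x$, a number $a>0$.

1. Set $k\leftarrow\lfloor a\log|T|/\log d\rfloor$.
2. Explore recursively from $S=\emptyset$. If $S$ meets every conflict set, record it. Otherwise, if $|S|<k$, choose a missed conflict set $C$ and explore $S\cup\{j\}$ for each $j\in C$.
3. Return a smallest recorded set. If none was recorded, return the features on the path of $\boldsymbol x$.

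**Theorem 1.** *Algorithm 1 runs in time $O(|T|^{a+1})$ and has ratio at most*
$$\max\left\{1,\ \frac{p(\boldsymbol x)\log d}{a\log|T|}\right\}.$$
*Under any $\gamma$-smooth distribution, its expected ratio is at most $1+\log n/(aH_2(\gamma))$. On a complete tree, its ratio is at most $\max\{1,(\log d)/a\}$ for every instance.*

*Proof.* The search visits $O(d^k)=O(|T|^a)$ sets and spends time $O(|T|)$ on each. If $\mathrm{opt}(\boldsymbol x)\le k$, some branch stays inside a minimum explanation until it is recorded, so the output is optimal. Otherwise $\mathrm{opt}(\boldsymbol x)>a\log|T|/\log d$, and the output has size $p(\boldsymbol x)$. This gives the first bound.

The leaf reached by a random instance has entropy at most $\log|T|$. By the chain rule, this entropy is at least $H_2(\gamma)\,\mathbb E[p(\boldsymbol x)]$, since each test has conditional entropy at least $H_2(\gamma)$. Together with $d\le n$, this bounds the expected ratio. On a complete tree, $p(\boldsymbol x)=d\le\log|T|$. ∎

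**Improvement of the output.** The fallback can be replaced by a smallest explanation contained in the path, called a PminPI in [5]. Enumeration finds one in time $O(2^{p(\boldsymbol x)}|T|)$. Under the uniform distribution, $\mathbb E[2^{p(\boldsymbol x)}]$ equals the number of leaves. So this NP-hard problem is solved exactly in expected time $O(|T|^2)$.

## 5 LOWER BOUNDS

**Theorem 2.** *Assume ETH. There is a constant $c>0$ with the following property. Let $r$ be a nondecreasing, polynomial-time computable function with positive integer values, such that $r(d)\le c\log d$ for large $d$. Consider complete trees of depth $d$ on at most $d^2$ features, and algorithms running in time $|T|^{c(\log d)/r(d)}$.*

1. *No such algorithm finds an explanation with fewer than $d-d^{0.9}$ features whenever $\mathrm{opt}(\boldsymbol x)\le d/(2r(d))$. In particular, none has ratio $r(d)$.*
2. *Under randomized ETH, for a suitable $c$, no such randomized algorithm attains ratio $r(d)$ with probability at least $1/100$ on each of these trees.*

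Theorem 1 with $a=(\log d)/r$ matches this running time up to a constant in the exponent.

**Corollary 1.** *Under ETH, no polynomial-time algorithm has ratio $o(\log\log|T|)$ on complete trees. Under randomized ETH, there is $c'>0$ such that, for every integer $a\ge1$, no algorithm running in time $|T|^a$ has expected ratio at most $1+(c'/a)\log n$ on every tree.*

*Proof.* We may take $c$ rational. Put $r(d)=\max\{1,\lfloor(c/a)\log d\rfloor\}$. For large $d$, Theorem 2 then covers time $|T|^a$, which gives the first claim. For the second, take $c'=c/5$ and use $\log n\le2\log d$. By Markov's inequality, with probability at least $1/2$ the ratio would be at most $2+(4c/5a)\log d$. This is at most $r(d)$ for large $d$. ∎

**Theorem 3.** *Assume non-uniform ETH. For every rational $\theta\in(0,1)$ there is $c>0$ such that the following holds for every constant $a\ge1$. There is a family of trees with $\log n=(\log|T|)^{\theta+o(1)}$ such that no randomized algorithm running in time $|T|^a$ attains ratio $(c/a)\log n$ with probability at least $1/100$ on each tree of the family.*

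### 5.1 FROM HITTING SETS TO RANDOM INSTANCES

We first build a tree in which almost every instance poses a given hitting set problem.

**Proposition 2.** *Let $\mathcal H$ be a nonempty family of nonempty subsets of $U$, where $|U|\ge2$, each of size at most $w\le|U|$. Put $\kappa=\lceil2\log|U|\rceil$. Let $t$ be an integer with $g:=\lceil\log(3t|\mathcal H|^2)\rceil\le t$. There is a Boolean function on $n=t+\kappa|U|$ features such that:*

1. *$\mathrm{opt}(\boldsymbol x)\ge\min\{\tau(\mathcal H),t-g\}$ for every instance;*
2. *$\mathrm{opt}(\boldsymbol x)\le\tau(\mathcal H)$ for the all-ones instance, and for all but a $1/|U|$ fraction of instances.*

*The function is computed by a complete tree of depth $t+\kappa w$, and also by a tree with between $2^t$ and $2^{t+1}(\kappa w+1)$ nodes. Either tree $T$ can be built in time polynomial in $|T|$, $|\mathcal H|$ and $|U|$.*

*Proof.* We need a map $\phi:\{0,1\}^t\to\mathcal H$ that is onto on every subcube of dimension $g$. For a random map, the expected number of pairs consisting of such a subcube and a value missed on it is at most
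$$3^t|\mathcal H|\exp(-2^g/|\mathcal H|)\le3^t|\mathcal H|\exp(-3t|\mathcal H|)<1.$$
The method of conditional expectations finds a suitable $\phi$ within the stated time.

Take $t$ selector features $\boldsymbol z$, and $\kappa$ features for each element of $U$, called its *copies*. The function is the disjunction of all copies of all elements of $\phi(\boldsymbol z)$. Both trees read $\boldsymbol z$ first. The complete tree then reads $\kappa w$ copies, including all the relevant ones. The other tree reads the relevant copies until it meets a 1.

An explanation with fewer than $t-g$ features leaves at least $g$ selector features free, so every $C\in\mathcal H$ can still be selected. The explanation must then contain a copy of an element of $C$, since otherwise both outputs remain possible. Hence it has at least $\tau(\mathcal H)$ features.

Conversely, fix a minimum hitting set. If each of its elements has a copy equal to 1 in $\boldsymbol x$, one such copy per element forces the output 1. This fails with probability at most $|U|2^{-\kappa}\le1/|U|$. ∎

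### 5.2 REFUTING LISTS LOCALLY

Both reductions use the same encoding of assignments. Its length is linear in the number of variables.

**Encoding.** Fix constants $D\ge2$ and $D'\ge0$, and put $m=D+D'$. Let $N$ be large. Let $q$ be the least power of two such that $h=\lfloor q/(4m)\rfloor$ satisfies $h^m\log q\ge N$. Then
$$q^m\log q=\Theta(N).\tag{1}$$
Fix $I\subseteq\mathbb F_q$ of size $h$, and identify $\mathbb F_q$ additively with $\mathbb F_2^{\log q}$. Store an assignment $\sigma\in\{0,1\}^N$ at the points of $I^m$, with $\log q$ bits per point and zero padding.

Let $\mathcal P$ be the set of polynomials in $m$ variables over $\mathbb F_q$ with individual degrees below $h$. Their total degree is below $q/4$. Let $P_\sigma\in\mathcal P$ interpolate the stored values. The map $\sigma\mapsto P_\sigma$ is $\mathbb F_2$-linear.

**Blocks and lists.** Write a point as $(v,\omega)\in\mathbb F_q^D\times\mathbb F_q^{D'}$, and call $\omega$ its *tail*. A *block in direction $i\in[D]$* is the set of points obtained by fixing all coordinates of $v$ except $v_i$. Each direction has $q^{D-1}$ blocks. A *table* on a block is the restriction of a member of $\mathcal P$ to that block.

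Suppose that each block $B$ has a list $\mathcal L_B$ of tables. Let $\mathcal B$ be a set of blocks and $J$ a set of tails. A polynomial $P$ *fits* $(\mathcal B,J)$ if, for every $B\in\mathcal B$, some table of $\mathcal L_B$ agrees with $P$ at all points of $B$ whose tail lies in $J$.

**Definition 2.** A *system of arity $\rho$* is a collection of constraints on $N$ Boolean variables, each involving at most $\rho$ variables. It is *$(\Lambda,e)$-refutable* if, for any set of at most $\Lambda$ assignments, there are at most $e$ constraints such that each of these assignments violates one of them. We take $\rho,e\ge1$.

**Proposition 3.** *Let $\ell$ be sufficiently large in terms of $D$, and put $s=\lceil2\log\ell\rceil$. Call a block* heavy *if its list has at least $\ell$ tables, and* light *otherwise. Suppose that at most $q^{D-1}/s^D$ blocks are heavy. Let $\Psi$ be an $(\ell^{s^{D-1}},e)$-refutable system of arity $\rho$. Then there are a set $E$ of constraints, a set $\mathcal B$ of light blocks and a set $J$ of tails, with*
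$$|E|\le e,\qquad|\mathcal B|\le\rho eqDs^{D-1},\qquad|J|\le s+\rho e,\tag{2}$$
*such that $P_\sigma$ does not fit $(\mathcal B,J)$ for any assignment $\sigma$ satisfying $E$.*

*Proof.* **Step 1: choosing a grid.** For $i\in[D]$ and $j\in[s]$, choose $u_{i,j}\in\mathbb F_q$ and $\omega_j\in\mathbb F_q^{D'}$ uniformly and independently. Put
$$A_i=\{u_{i,1},\dots,u_{i,s}\},\qquad J_0=\{\omega_1,\dots,\omega_s\},\qquad G=A_1\times\dots\times A_D\times J_0.$$
The *sample points* of a block in direction $i$ are its points with $i$-th coordinate $u_{i,j}$ and tail $\omega_j$, for $j\in[s]$. The block is *resolved* if it is light and any two distinct tables in its list differ at a sample point. By the Schwartz–Zippel lemma, a fixed light block is unresolved with probability at most $\ell^24^{-s}\le\ell^{-2}$.

For $v\in\mathbb F_q^D$, let $\mathcal B(v)$ consist of the blocks
$$(v_1,\dots,v_{i-1},*,u_{i+1,j_{i+1}},\dots,u_{D,j_D})\times\mathbb F_q^{D'},$$
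for $i\in[D]$ and $j_{i+1},\dots,j_D\in[s]$. There are at most $Ds^{D-1}$ choices of indices. Call $v$ *good* if all these blocks are resolved.

Let $v$ be uniform and fix the indices. The displayed block is then uniform among the blocks in direction $i$, and it is independent of $u_{i,1},\dots,u_{i,s}$ and of the $\omega_j$. Hence $v$ fails to be good with probability at most
$$Ds^{D-1}(s^{-D}+\ell^{-2})\le1/8.$$
Fix the random choices so that at least $7/8$ of all $v$ are good.

The blocks of $\mathcal B(v)$ in direction 1 do not depend on $v$. Call this set $\mathcal B_0$. It has at most $s^{D-1}$ blocks and covers $G$. Its blocks are light, because some $v$ is good.

**Step 2: values at good points.** Let $v$ be good and let $\omega$ be any tail. Suppose that $P,P'\in\mathcal P$ agree on $G$ and both fit $(\mathcal B(v),J_0\cup\{\omega\})$. We claim that $P(v,\omega)=P'(v,\omega)$.

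We show by induction on $i$ that $P$ and $P'$ agree on
$$G_i=\{v_1\}\times\dots\times\{v_{i-1}\}\times A_i\times\dots\times A_D\times J_0.$$
This holds for $G_1=G$. Take a block of $\mathcal B(v)$ in direction $i$. Its sample points lie in $G_i$, so the listed tables matching $P$ and $P'$ agree there. Since the block is resolved, these tables are equal. Thus $P$ and $P'$ agree at all points of the block with tail in $J_0\cup\{\omega\}$. Setting the $i$-th coordinate to $v_i$ gives agreement on $G_{i+1}$. For $i=D$, it gives the claim.

**Step 3: values at all points.** Let $v$ be arbitrary. The lines through $v$ partition $\mathbb F_q^D\setminus\{v\}$, and at least $3/4$ of this set is good. So some line through $v$ contains $q/4$ good points. Let $\mathcal B^*(v)$ be the union of $\mathcal B(v')$ over these $q/4$ points $v'$.

Suppose that $P,P'\in\mathcal P$ agree on $G$ and both fit $(\mathcal B^*(v),J_0\cup\{\omega\})$. The restriction of $(P-P')(\cdot,\omega)$ to the line has degree below $q/4$, and it has $q/4$ roots by Step 2. Therefore $P(v,\omega)=P'(v,\omega)$.

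**Step 4: the refutation.** An *advice* is a function $\alpha:G\to\mathbb F_q$ that agrees, within each block of $\mathcal B_0$, with some listed table. There are at most $\ell^{s^{D-1}}$ advices.

Each advice $\alpha$ defines an assignment $\sigma_\alpha$ as follows. Consider a variable stored at $(v,\omega)$. If some $P\in\mathcal P$ extends $\alpha$ and fits $(\mathcal B^*(v),J_0\cup\{\omega\})$, read the value of the variable from $P(v,\omega)$. By Step 3, this does not depend on $P$. If there is no such $P$, use the value 0.

Choose a set $E$ of at most $e$ constraints such that every $\sigma_\alpha$ violates one of them. Start from $\mathcal B_0$ and $J_0$. For each variable of $E$, stored at $(v,\omega)$, add the blocks of $\mathcal B^*(v)$ and the tail $\omega$. The resulting sets $\mathcal B$ and $J$ satisfy (2), and all blocks of $\mathcal B$ are light.

If $P_\sigma$ fits $(\mathcal B,J)$, its restriction to $G$ is an advice $\alpha$. Then $\sigma$ agrees with $\sigma_\alpha$ on every variable of $E$, so $\sigma$ violates a constraint of $E$. ∎

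### 5.3 COMPLETE TREES

For polylogarithmic $\ell$, there are only $N^{o(1)}$ advices. We can afford one violated clause for each, so no PCP is needed.

**Proposition 4.** *Given a 3-CNF formula of size $N$, for $N$ large, one can build deterministically in time $2^{O(N^{0.85})}$ a family $\mathcal H$ of sets of size at most $N^{0.85}$, on a ground set $U$ with $N\le|U|=O(N^{7/6})$, such that:*

1. *if the formula is satisfiable, then $\tau(\mathcal H)\le K$, where $K=\Theta(N/\log N)$ depends only on $N$;*
2. *otherwise, $\tau(\mathcal H)>N\log N$.*

*Proof.* Take $D=3$, $D'=0$ and $\ell=\lceil\log^3N\rceil$. The blocks are the $3q^2$ axis-parallel lines of $\mathbb F_q^3$, and there is only one tail.

**An inner code.** Encode each table on a line by a word of length $6q$ over an alphabet $\Sigma$ of size $\lceil\sqrt q\rceil$. We require that the words of any $\ell$ distinct tables contain more than $3q\ell$ distinct pairs (position, symbol).

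Choose the words at random, and expose the $6q\ell$ symbols of $\ell$ given words one at a time. Each repeats an earlier symbol at its position with conditional probability at most $\ell/\sqrt q$. So the probability of at least $3q\ell$ repeats is at most
$$2^{6q\ell}(\ell/\sqrt q)^{3q\ell}\le q^{-6q\ell/5}.$$
There are at most $q^{q\ell}$ choices of $\ell$ tables, so a suitable code exists. Conditional expectations, computed by enumeration, find one in time $q^{O(q\ell)}=2^{N^{1/3+o(1)}}$.

**The family.** Let $U$ consist of all triples (block, position, symbol). Each table on a block corresponds to the $6q$ elements that spell its word. Let $S_\sigma$ collect these elements for the restrictions of $P_\sigma$ to all blocks. By (1), $|S_\sigma|=K:=18q^3=\Theta(N/\log N)$, and $|U|=K|\Sigma|$ is as stated.

Consider every set $\mathcal B$ of at most $N^{0.35}$ blocks and every set $E$ of at most $N^{0.35}$ clauses. Let $U_{\mathcal B}$ be the set of elements whose block is in $\mathcal B$. By (1), $|U_{\mathcal B}|\le N^{0.85}$. Put into $\mathcal H$ every $C\subseteq U_{\mathcal B}$ such that
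$$S_\sigma\cap C\ne\emptyset\quad\text{for every assignment }\sigma\text{ satisfying }E.\tag{3}$$

To test (3), consider the map sending $\sigma$ to its values on the variables of $E$ and the values of $P_\sigma$ on $\mathcal B$. This map is $\mathbb F_2$-linear, and its image has dimension at most $N^{0.7}$. We find the image by Gaussian elimination and enumerate it. The total time is $2^{O(N^{0.85})}$.

**The gap.** If $\sigma$ satisfies the formula, then $S_\sigma$ is a hitting set by (3).

Now let the formula be unsatisfiable, and let $S\subseteq U$ have at most $N\log N$ elements. Let $\mathcal L_B$ consist of the tables on $B$ all of whose elements lie in $S$. A heavy block accounts for more than $3q\ell$ elements of $S$. So the number of heavy blocks is at most
$$\frac{N\log N}{3q\ell}=O\!\left(\frac{q^2}{\log N}\right)\le\frac{q^2}{s^3},$$
since $s=O(\log\log N)$.

The formula is $(\Lambda,\Lambda)$-refutable for $\Lambda=\ell^{s^2}=N^{o(1)}$. Proposition 3 gives $E$ and $\mathcal B$ of size at most $N^{1/3+o(1)}$. For every $\sigma$ satisfying $E$, the restriction of $P_\sigma$ to some block of $\mathcal B$ is unlisted. Hence $C=U_{\mathcal B}\setminus S$ satisfies (3). It belongs to $\mathcal H$, and $S$ misses it. ∎

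*Proof of Theorem 2.* Apply Proposition 4 to a formula of size $N$, and write $K\le C_0N/\log N$ with $C_0$ absolute. If $\mathcal H$ is empty or contains the empty set, satisfiability is already decided.

Otherwise, let $d$ be the least integer with $d/r(d)\ge2K$. For $c\le1/(2C_0)$, the integer $N$ satisfies this inequality, so $2K\le d\le N$. Minimality and the monotonicity of $r$ give $d/r(d)\le2K+1\le3K$. Hence
$$d\le3cC_0N,\qquad\frac{c\,d\log d}{r(d)}\le3cC_0N.\tag{4}$$

Apply Proposition 2 with $w=\lfloor N^{0.85}\rfloor$ and $t=d-\kappa w$. We have $\kappa w+g=O(N^{0.85}\log N)\le d^{0.9}$, so its hypothesis holds. It yields a complete tree of depth $d$ on $O(N^{7/6}\log N)\le d^2$ features.

If the formula is unsatisfiable, every instance has $\mathrm{opt}(\boldsymbol x)\ge d-d^{0.9}$. If it is satisfiable, then $\mathrm{opt}(\boldsymbol x)\le K\le d/(2r(d))$ for the all-ones instance and for all but an $o(1)$ fraction of instances. On those instances, ratio $r(d)$ gives an explanation of size at most $d/2$.

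Run the supposed algorithm for its allotted time. Accept if it returns a set of fewer than $d-d^{0.9}$ features that passes the test of Proposition 1. For part 1, use the all-ones instance. For part 2, use a uniform instance and repeat a constant number of times.

This decides satisfiability. By (4), the total time is $2^{O(cN)+O(N^{0.85})}$, with absolute implied constants. For small $c$, this contradicts the corresponding form of ETH. ∎

**Remark 1.** Under ETH, a ratio $O(\log n)$ cannot hold for all trees and all instances, in line with [16]. Take $\mathcal H$ from Proposition 4, excluding the two trivial cases above. Build a tree that tests $|U|+1$ guard features in order and outputs 1 if all equal 1. At the first zero guard, it reads $\lceil\log|\mathcal H|\rceil$ address features private to that guard. These select a set of $\mathcal H$, and the tree outputs the disjunction of its elements.

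For the all-ones instance, every hitting set is an explanation. Conversely, an explanation of size at most $|U|$ avoids some guard and all its address features, so it contains a hitting set. Thus $\mathrm{opt}=\tau(\mathcal H)$, with a gap of $\Omega(\log^2N)$, while $n=N^{O(1)}$ and $|T|=2^{o(N)}$.

### 5.4 TREES WITH MANY FEATURES

We now let each element of the ground set stand for an entire table. The lists become longer, so we need a system in which every assignment violates many constraints.

**Proposition 5.** *For every rational $\theta\in(0,1)$ there is $\varepsilon>0$ such that the following holds for every fixed $\eta>0$. Let $\Psi$ be a system of $N^{O(1)}$ constraints of arity at most $N^\varepsilon$ on $N$ variables, given by truth tables, with $N$ large. One can build in time $2^{o(N)}$ a family $\mathcal H$ on a ground set $U$, with $\log|U|=N^{\theta+o(1)}$, such that:*

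1. *if $\Psi$ is satisfiable, then $\tau(\mathcal H)=O_\theta(N/\log|U|)$;*
2. *if every assignment violates at least an $\eta$ fraction of $\Psi$, then $\tau(\mathcal H)>N$.*

*Proof.* Write $\theta=(D'+1)/m$ with $D=m-D'\ge7$, by scaling the numerator and denominator. Take $\varepsilon=1/m$ and
$$\ell=\left\lceil\frac{N\log^{D+1}N}{q^{D-1}}\right\rceil=q^{D'+1+o(1)},\qquad e=\lceil\eta^{-1}s^{D-1}\ln\ell\rceil+1,$$
where $s=\lceil2\log\ell\rceil=O(\log N)$. With $\rho=N^\varepsilon$, the three bounds in (2) are $q^{o(1)}$, $q^{2+o(1)}$ and $q^{1+o(1)}$.

Let $U$ consist of all pairs $(B,f)$, where $f$ is a table on the block $B$. Each block has $q^{h^{D'+1}}$ tables, so
$$\log|U|=\Theta(q^{D'+1}\log q)=N^{\theta+o(1)}.$$
Let $S_\sigma$ contain the pair $(B,P_\sigma|_B)$ for every block $B$. By (1), its size is $Dq^{D-1}=O_\theta(N/\log|U|)$.

Consider every triple $(E,\mathcal B,J)$ obeying (2). A *pattern* on $B$ is a function to $\mathbb F_q$ from the $q|J|$ points of $B$ with tail in $J$. For every choice of sets $R_B$ of fewer than $\ell$ patterns, one set for each $B\in\mathcal B$, form
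$$C=\{(B,f):B\in\mathcal B\text{ and the pattern of }f\text{ is not in }R_B\}.$$
Put $C$ into $\mathcal H$ if it satisfies (3).

A pattern takes $q^{2+o(1)}$ bits. So all these choices are described by $|\mathcal B|\,\ell\,q^{2+o(1)}\le q^{D'+5+o(1)}$ bits, which is $o(N)$ because $D\ge7$. Condition (3) depends only on the variables of $E$ and the patterns of $P_\sigma$ on $\mathcal B$. These form a linear image of $\sigma$ of dimension at most $q^{4+o(1)}$, which we enumerate as before. The total time is $2^{o(N)}$.

Part 1 follows from (3). For part 2, note that for any set of assignments, some constraint is violated by at least an $\eta$ fraction of them. Choosing such constraints repeatedly shows that $\Psi$ is $(\ell^{s^{D-1}},e)$-refutable.

Let $S\subseteq U$ have at most $N$ elements, and put $\mathcal L_B=\{f:(B,f)\in S\}$. At most $N/\ell\le q^{D-1}/s^D$ blocks are heavy. Take $(E,\mathcal B,J)$ from Proposition 3, and let $R_B$ consist of the patterns of the tables in $\mathcal L_B$. It has fewer than $\ell$ members, since $B$ is light. The resulting set $C$ satisfies (3) and is disjoint from $S$. ∎

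*Proof of Theorem 3.* Take $\varepsilon$ from Proposition 5. A formula of size $N_0$ is a circuit of size $O(N_0)$. Fact 1, applied with $\varepsilon/2$, gives a verifier with proof length $N=\Theta_\theta(N_0)$ and at most $N^\varepsilon$ queries. It rejects every proof for an unsatisfiable formula with probability at least some constant $2\eta$.

There are $2^{O(N\log N)}$ pairs of a formula and a proof. By Hoeffding's inequality and a union bound, we can fix $N^2$ random strings, depending only on $N_0$, so that all these rejection probabilities remain at least $\eta$. This gives a system $\Psi$ to which Proposition 5 applies. We again set aside the two trivial cases for $\mathcal H$.

Let $\delta\in(0,1)$ be small. Use the second tree of Proposition 2, with $w=|U|$ and $t=\lceil\delta N/a\rceil$. Then
$$g=o(N),\qquad\log|T|=t+o(N),\qquad\log n=(1+o(1))\log|U|=(\log|T|)^{\theta+o(1)}.$$

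If the formula is unsatisfiable, every instance has $\mathrm{opt}(\boldsymbol x)>t/2$. If it is satisfiable, all but an $o(1)$ fraction of instances have $\mathrm{opt}(\boldsymbol x)\le C_1N/\log n$, where $C_1$ depends only on $\theta$. With $c=\delta/(2C_1)$, ratio $(c/a)\log n$ then gives an explanation of size at most $t/2$.

As before, we decide satisfiability with bounded error, now in time $2^{O(\delta N)}$ with polynomial advice. Reducing the error and fixing the coins gives circuits of size $2^{O(\delta N)}$. For small enough $\delta$, independent of $a$, this contradicts non-uniform ETH. ∎

## 6 CONCLUSION

On uniformly random instances, minimum-size abductive explanations of any decision tree can be approximated within the expected ratio $O(\log n)$ suggested in [5]. Under randomized ETH, no polynomial-time algorithm achieves a ratio of smaller order. On complete trees, under ETH, the product of the ratio and the best exponent of the running time is of order $\log d$, for ratios up to a constant multiple of $\log d$. These results give a precise reason to use path explanations: in general, once the optimum is beyond exhaustive search, the path cannot be shortened noticeably.

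Three limits remain. The upper bound needs short paths, which an arbitrary data distribution does not guarantee. Theorem 3 does not reach the case $n=|T|^{\Omega(1)}$. Finally, we have treated exact explanations of a single tree, and our results make no claim about probabilistic explanations or majoritary reasons of forests.
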